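\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{df}[theo]{Definition}
\newtheorem{ques}[theo]{Question}
\numberwithin{equation}{section}
\def\I{\mathcal I}
\def\J{\mathcal J}
\def\E{\mathcal E}
\def\ba{\bar\alpha}
\def\bb{\bar\beta}
\def\bF{\bar F}

\begin{document}

\title{\bfseries Dynamics Among Zero-Determinant Strategies:\\ Generically at Most Three Survive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the iterated Prisoner's Dilemma, we determine the long run behavior of the replicator dynamics for any finite list of zero-determinant strategies in general position. There are either one or three Nash equilibria, and they can be read off from the list. Along every interior solution the time average converges to one of them, all but at most three strategies die out, and the population approaches an equilibrium or a periodic orbit. Without general position, but with equalizers excluded, the time averages still approach the set of Nash equilibria. We also answer Akin's questions on coexistence. In particular, a list of three or more strategies is never permanent, and no list has an attracting limit cycle. Throughout we omit the exceptional and Vertex strategies, whose payoffs can depend on the initial play.
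\end{abstract}

\section{Populations of Zero-Determinant Strategies}

In each round of the \emph{iterated Prisoner's Dilemma}, two players X and Y either cooperate ($c$) or defect ($d$). At the outcomes $cc, cd, dc, dd$, X receives $R,S,T,P$ and Y receives $R,T,S,P$, where $T>R>P>S$ and $2R>T+S$. We take $T=1$, $S=0$ and write $s_X,s_Y$ for the long term average payoffs.

Press and Dyson [14] found that X can impose a linear relation on $s_X$ and $s_Y$, whatever Y does, by using a \emph{zero-determinant strategy} (ZDS). In the coordinates of Akin [2] the relation is
\begin{equation}\label{pd}
\ba s_X+\bb s_Y+1=0,\qquad \ba\ge-1\ge\bb,\quad -R^{-1}\ge\ba+\bb\ge-P^{-1}.
\end{equation}
These coordinates omit the \emph{exceptional} ZDS's, which are the mixtures of Tit-for-Tat and Repeat. We also omit the \emph{Vertex} case $\ba=\bb=-1$. Hereafter a \emph{plan} means any of the remaining ZDS's.

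To a plan we attach the numbers
\[
Z=-(\ba+\bb)^{-1},\qquad x=Z(\ba-\bb)>0,\qquad d=x-1=2\ba Z,\qquad u=x^2-1.
\]
The \emph{value} $Z$ is what the plan earns against itself, and the words \emph{higher} and \emph{lower} will compare plans by value. We call a plan \emph{positive} or \emph{negative} according to the common sign of $\ba$, $d$ and $u$. When these vanish it is an \emph{equalizer}. The positive plans of value $R$ are the \emph{good} ZDS's of [2], and the positive plans of value $P$ are the extortioners of [14].

Equation (\ref{pd}) says that $s_X+s_Y=2Z+x(s_X-s_Y)$. Let $\I$ index a list of $N$ plans. When X uses $i$ and Y uses $j$, the two relations together show that X receives
\begin{equation}\label{A}
A_{ij}=Z_j+B_{ij}d_j,\qquad\mbox{where}\quad B_{ij}=\frac{Z_i-Z_j}{x_i+x_j}.
\end{equation}
A population is a point $\pi$ of the unit simplex $\Delta\subset\mathbb R^\I$. With $A_{i\pi}=\sum_jA_{ij}\pi_j$ and \emph{mean payoff} $A_{\pi\pi}=\sum_i\pi_iA_{i\pi}$, it moves by the replicator equations of Taylor and Jonker [16],
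\begin{equation}\label{rep}
\dot\pi_i=\pi_i(A_{i\pi}-A_{\pi\pi}).
\end{equation}
For $\J\subset\I$ the face $\Delta_\J$ of populations supported in $\J$ is invariant. An \emph{equilibrium} is a rest point $p$ of (\ref{rep}). It is a \emph{Nash equilibrium} when $A_{ip}\le A_{pp}$ for all $i$. An \emph{attractor} is a nonempty, compact, asymptotically stable invariant set. The system is \emph{permanent} when the boundary of $\Delta$ is a repellor, in which case there is an attractor in the interior. Hofbauer and Sigmund [8] is our general reference.

Akin analyzed (\ref{rep}) for lists in which all the plans have the same sign, and for two plans of opposite signs. He then asked how many plans can coexist at an equilibrium, how many can do so stably or permanently, and whether there can be a stable invariant set without equilibria, such as a limit cycle (Question 4.13 in the arXiv version of [2]).

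Much of the other work on the evolution of ZDS's concerns a few strategies, or mutants which arrive one at a time. See Adami and Hintze [1], Hilbe, Nowak and Sigmund [6], Hilbe, Nowak and Traulsen [7], and Stewart and Plotkin [15]. Earlier, Nowak and Sigmund [10, 11] had found oscillations in small ensembles of reactive strategies, and in [12] they simulated an ensemble of a hundred. N\'u\~nez Rodr\'iguez and Neves [13] give a rigorous treatment of a three strategy version of that experiment. The closest predecessor of our picture is the triangle of AllD, AllC and noisy Tit-for-Tat in the donation game, which has an invariant line and a family of closed orbits; see Brandt and Sigmund [4]. Wolfe and Plotkin [17] have recently treated heterogeneous populations under a different dynamic, gradient learning.

One would expect complicated behavior from a long list. For a general game even the time averages of (\ref{rep}) can cycle forever, far from every Nash equilibrium [5]. We will see that this does not happen for the generic list of ZDS's, however long it is.

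\begin{df}
The \emph{mark} of plan $i$ is the point $(u_i,Z_i)$. A \emph{curve} is the zero set of a nonzero linear combination of $uZ,u,Z,1$. The list is in \emph{general position} if it contains no equalizer, the values are distinct, no three marks lie on a line, and no four lie on a curve.
\end{df}

These conditions say that finitely many nonzero polynomials in the marks do not vanish, so they hold for an open set of lists of full measure. Call three plans an \emph{alternating triple} if their signs, in order of value, are $(-,+,-)$ or $(+,-,+)$.

\begin{theo}\label{T1}
Assume that the list is in general position.

(a) The equilibria are the vertices, one equilibrium supported on each pair of opposite signs, and one supported on each alternating triple. When both signs occur, a unique pair has the least mean payoff among the pairs. We call it the \emph{base pair}.

(b) If no negative plan is lower than a positive plan, there is exactly one Nash equilibrium. It is the highest plan if all are positive, the lowest plan if all are negative, and the base pair otherwise.

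(c) If some negative plan is lower than some positive plan, there are exactly three Nash equilibria. In increasing order of mean payoff they are $p^{low},p^{mid},p^{high}$, given as follows.
\begin{itemize}
\item If the lowest plan is negative, then $p^{low}$ is that plan and $p^{mid}$ is the base pair.
\item If the lowest plan is positive, then $p^{low}$ is the base pair and $p^{mid}$ is the triple of least mean payoff, which has signs $(+,-,+)$.
\item If the highest plan is positive, then $p^{high}$ is that plan.
\item If the highest plan is negative, then $p^{high}$ is the triple of greatest mean payoff, which has signs $(-,+,-)$.
\end{itemize}
\end{theo}

For a solution of (\ref{rep}), let $\bar\pi(t)=t^{-1}\int_0^t\pi(s)\,ds$ be its time average. Our main result is the following.

\begin{theo}\label{T2}
Assume that the list is in general position, and let $\pi(t)$ be any solution in the interior of $\Delta$.

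(a) The time average converges to a Nash equilibrium $p$. Every plan outside the support of $p$ dies out exponentially fast, so at most three survive.

(b) Unless $p$ is a $(-,+,-)$ triple, $\pi(t)$ converges to $p$. If $p$ is such a triple, the omega limit set is either $\{p\}$ or a periodic orbit around $p$ in its triangle.

(c) When there are three Nash equilibria, the initial points leading to $p^{low}$ and to $p^{high}$ form nonempty open sets, and those leading to $p^{mid}$ form a set of measure zero. If in addition the lowest plan is negative, then $p$ is $p^{low}$, $p^{mid}$ or $p^{high}$ according as $\sum_i\pi_i(0)\ba_iZ_i$ is negative, zero or positive.
\end{theo}

A sublist of a list in general position is in general position, so this describes the boundary solutions as well. It also locates the role of the good plans. If a list in general position contains a good plan and a negative plan, then almost every solution ends either with fixation of the good plan or at the base pair.

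The central step does not need general position.

\begin{theo}\label{T3}
For any finite list without equalizers and any interior solution, every limit point of $\bar\pi(t)$ as $t\to\infty$ is a Nash equilibrium.
\end{theo}

Finally, here are the answers to Akin's questions.

\begin{theo}\label{T4}
Consider any list of $N$ plans, with equalizers and coincidences allowed.

(a) An interior equilibrium can exist only if all the marks lie on one curve. In general position this requires $N\le3$. However, for every $N\ge2$ there are lists with distinct values which have Lyapunov stable interior equilibria.

(b) If $N\ge3$, no attractor lies in the interior of $\Delta$. Hence the system is not permanent, and no interior equilibrium is asymptotically stable.

(c) Every attractor contains an equilibrium, so there are no attracting limit cycles. Lyapunov stable periodic orbits occur for a nonempty open set of lists, for each $N\ge3$.
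\end{theo}

{\bfseries Remark:} The proofs use only the form (\ref{A}), with $x_i>0$ and $Z_i$ real. So they apply in any symmetric repeated game to strategies which enforce such linear relations. For example, in the donation game with benefit $b$ and cost $c$, consider the reactive strategy which cooperates with probability $q+r$ after the opponent's cooperation and $q$ after her defection, with $|r|<1$. It enforces the relation with
\[
Z=\frac{(b-c)q}{1-r},\qquad x=\frac{(b-c)(1+r)}{(b+c)(1-r)}.
\]
Thus, if the experiment of [12] is run with donation payoffs and a uniformly random sample of any size, Theorems \ref{T1} and \ref{T2} apply with probability one.
\vspace{.3cm}

We prove Theorem \ref{T1} in the next section. Theorems \ref{T3}, \ref{T2} and \ref{T4} follow in Sections 3, 4 and 5.

\section{Equilibria and Their Curves}

For $p\in\mathbb R^\I$ define
\begin{gather*}
F_i(p)=\sum_jB_{ij}d_jp_j,\qquad \bF(p)=\sum_ip_iF_i(p),\\
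m(p)=\sum_id_ip_i,\qquad \mu(p)=\sum_id_i^2p_i .
\end{gather*}
On $\Delta$ we have $A_{ip}=\sum_jp_jZ_j+F_i(p)$. Since $B$ is antisymmetric,
\begin{equation}\label{anti}
\sum_id_iq_iF_i(p)=-\sum_id_ip_iF_i(q),
\end{equation}
and both sides vanish when $q=p$. So along a solution
\begin{equation}\label{mdot}
\dot\pi_i=\pi_i\,(F_i(\pi)-\bF(\pi)),\qquad \frac{d}{dt}\,m(\pi)=-\bF(\pi)\,m(\pi).
\end{equation}
In particular, the sign of $m(\pi(t))$ never changes.

The next result says that, against an equilibrium, the plans which do better than average are separated from those which do worse by a curve.

\begin{theo}\label{curve}
Let $p$ be an equilibrium whose support contains a plan other than an equalizer. There are a positive function $\rho$ on $(0,\infty)$ and a function $\Gamma(u,Z)$ such that
\[
F_i(p)-\bF(p)=\rho(x_i)\,\Gamma(u_i,Z_i)\qquad\mbox{for all } i\in\I,
\]
with $\Gamma$ of the following form.
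\begin{itemize}
\item[(i)] If $m(p)=0$, then $\Gamma=Z_0+ku-Z$ for constants $Z_0,k$.
\item[(ii)] If $m(p)\ne0$, then either $\Gamma=\pm(Z-Z_0)$, or else $m(p)>0$ and $\Gamma-uZ$ is an affine function.
\end{itemize}
If the list has no equalizers, then $\Gamma(0,A_{pp})=0$.
\end{theo}

{\bfseries Proof:} Consider the rational functions
\[
G(x)=\sum_j\frac{d_jp_j}{x+x_j},\qquad H(x)=\bF(p)+\sum_j\frac{d_jp_jZ_j}{x+x_j}.
\]
Then $F_i(p)-\bF(p)=Z_iG(x_i)-H(x_i)$. We will show that $ZG(x)-H(x)=\rho(x)\Gamma(x^2-1,Z)$ for all $x>0$ and all $Z$.

Let $\xi_1<\dots<\xi_n$ be the distinct $x_j$ with $d_jp_j\ne0$. The residue of $G$ at $-\xi_l$ is nonzero and has the sign of $\xi_l-1$. So the sequence of residues changes sign at most once. Between adjacent poles with residues of the same sign there is a zero. Hence $G$ has at least $n-2$ distinct negative zeros. Also,
\begin{equation}\label{mono}
(x+1)G(x)=m(p)-\sum_j\frac{d_j^2p_j}{x+x_j}.
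\end{equation}
The right side has positive derivative. So $G$ has at most one positive zero, which is simple, and $G<0$ on $(0,\infty)$ when $m(p)\le0$. (A similar monotonicity is used in [17].)

The function $W(x)=G(x)H(-x)-G(-x)H(x)$ is odd, vanishes at infinity, and has at most simple poles, at the points $\pm\xi_l$. Its residue at $\xi_l$ is
\[
-\sum_{j:\,x_j=\xi_l}d_jp_j\,\big(Z_jG(x_j)-H(x_j)\big),
\]
which is zero because $p$ is an equilibrium. Therefore $W\equiv0$. That is, $H/G$ is even, and so $H/G=h(x^2)/g(x^2)$ with $g,h$ coprime real polynomials and $g$ monic.

Let $\Pi(x)=\prod_l(x+\xi_l)$. Since $g(x^2)$ and $h(x^2)$ are coprime, there is a polynomial $f$ with
\[
\Pi G=f(x)g(x^2),\qquad \Pi H=f(x)h(x^2).
\]
These have degree at most $n-1$ and $n$ respectively, and the coefficient of $x^{n-1}$ in $\Pi G$ is $m(p)$. The polynomial $g(x^2)$ has at most $\deg g$ negative zeros. Counting the negative zeros of $G$, we get
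\begin{equation}\label{count}
n-2\ \le\ \deg f+\deg g\ \le\ n-1-\deg g .
\end{equation}
So $\deg g\le1$, and there are three cases.

Case (1), $\deg g=1$: Equality holds throughout (\ref{count}). So $\deg f=n-3$, all the zeros of $f$ are negative, and the zero of $g$ is positive. It follows that $\deg h\le1$. Since $G$ has a positive zero, $m(p)>0$, and this is the leading coefficient of $f$. Take $\rho=f/\Pi$ and $\Gamma=Zg(u+1)-h(u+1)$.

Case (2), $g=1$ and $h$ is not constant: Here $n-2\le\deg f\le n-2\deg h$. So $\deg h=1$ and $\deg f=n-2$, whence $m(p)=0$. Take $\rho=-G$ and $\Gamma=h(u+1)-Z$.

Case (3), $g=1$ and $h=Z_0$ is constant: Now $ZG-H=(Z-Z_0)G$. If $G$ has no positive zero, take $\rho=|G|$ and $\Gamma=\pm(Z-Z_0)$. The sign is minus when $m(p)=0$. If $G$ has the positive zero $x_0$, then $m(p)>0$, and we take $\rho=G/(x^2-x_0^2)$ and $\Gamma=(u+1-x_0^2)(Z-Z_0)$.

Finally, without equalizers $G(-1)=1$ and $H(-1)=A_{pp}$. So $W(1)=0$ says that $A_{pp}G(1)-H(1)=0$. \hfill$\Box$
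\vspace{.3cm}

When the curve is a line, everything is explicit.

\begin{lem}\label{line}
Suppose that the marks of $\J\subset\I$ lie on the line $Z=Z_0+ku$. For $q\in\Delta_\J$ and $i\in\J$,
\[
\bF(q)=k\,(m(q)^2-\mu(q)),\qquad F_i(q)-\bF(q)=k\,m(q)\,(d_i-m(q)).
\]
In particular, each $q\in\Delta_\J$ with $m(q)=0$ is an equilibrium, and $\bF(q)=-k\mu(q)$.
\end{lem}

{\bfseries Proof:} For $i,j\in\J$ we have $B_{ij}=k(d_i-d_j)$, and so $F_i(q)=k(d_im(q)-\mu(q))$. \hfill$\Box$
\vspace{.3cm}

For the rest of this section we assume general position.

\begin{prop}\label{list}
The equilibria are the vertices, one for each pair of opposite signs, and one for each alternating triple. At a pair $m=0$. At a triple $m>0$, $\bF=0$, and $\Gamma-uZ$ is affine. At every equilibrium $p$, we have $F_i(p)\ne\bF(p)$ for $i$ outside the support.
\end{prop}

{\bfseries Proof:} By Theorem \ref{curve} the marks of the support lie on a curve, so there are at most three. On the edge $\{i,j\}$ we have $F_i-F_j=B_{ij}m$ with $B_{ij}\ne0$. This settles the pairs.

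Let the support be $\{1,2,3\}$ with $Z_1<Z_2<Z_3$. As the marks are not collinear, Theorem \ref{curve} shows that $m(p)>0$ and $\Gamma-uZ$ is affine. By (\ref{mdot}), $\bF(p)=0$. Thus $(d_ip_i)$ lies in the kernel of the $3\times3$ matrix $(B_{ij})$. This kernel is spanned by $(B_{23},B_{31},B_{12})$, which has signs $(-,+,-)$. So the triple is alternating and $p$ is unique. Conversely, this kernel vector yields an equilibrium on any alternating triple.

At the vertex $j$ the last claim holds because $\bF=0$ and $F_i=B_{ij}d_j\ne0$. At a pair or a triple it holds because no further mark lies on the line or curve $\Gamma=0$. \hfill$\Box$
\vspace{.3cm}

{\bfseries Proof of Theorem \ref{T1}:} The vertex $j$ is Nash iff $(Z_i-Z_j)d_j\le0$ for all $i$. This means that $j$ is highest and positive, or lowest and negative. If all signs agree there are no other equilibria, so assume that both signs occur.

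\emph{Pairs.} The convex hull of the marks meets the axis $u=0$ in an interval $[z_-,z_+]$. By Theorem \ref{curve}, the mean payoff of a pair is the height at which its segment crosses the axis, and the pair is Nash iff no mark lies below its line. So exactly one pair is Nash, namely the edge of the hull through $(0,z_-)$, and it is the unique pair of least mean payoff.

If this edge has positive slope, every positive plan has value above $z_-$, and so the lowest plan is negative. If it has negative slope, the lowest plan is positive for the same reason. With Lemma \ref{line} this gives
\begin{equation}\label{base}
\mbox{at the base pair,}\quad
\begin{cases}\bF<0&\mbox{if the lowest plan is negative,}\\ \bF>0&\mbox{if the lowest plan is positive.}\end{cases}
\end{equation}

\emph{An auxiliary function.} Let $\Lambda=\{\lambda\in\Delta:\sum\lambda_iu_i=0\}$. For $z\in[z_-,z_+]$ put
\[
\phi(z)=\max\Big\{\sum\lambda_iu_iZ_i\ :\ \lambda\in\Lambda,\ \sum\lambda_iZ_i=z\Big\}.
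\]
This is concave and piecewise linear. If $\lambda\in\Lambda$ is supported on a pair, then $\sum\lambda_iu_iZ_i$ has the sign of the slope of the pair's segment. At $z_\pm$ the only admissible $\lambda$ is supported on an edge of the hull. Hence $\phi(z_-)$ and $\phi(z_+)$ are nonzero. The first is positive iff the lowest plan is negative, and likewise the second is positive iff the highest plan is positive. Also, $\max\phi>0$ under the hypothesis of (c).

\emph{Triples.} Under the hypothesis of (b) there are no alternating triples, so (b) is proved. Now let $\{1,2,3\}$ be an alternating triple, with $Z_1<Z_2<Z_3$ and mean payoff $\zeta$. It is the support of a unique $\lambda\in\Lambda$ with $\sum\lambda_iu_iZ_i=0$, obtained by taking $(\lambda_iu_i)$ proportional to $(Z_2-Z_3,\,Z_3-Z_1,\,Z_1-Z_2)$. Conversely, any $\lambda\in\Lambda$ with $\sum\lambda_iu_iZ_i=0$ and at most three nonzero entries arises in this way.

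Since $\Gamma(0,\zeta)=0$, the function $\Gamma$ of the triple has the form
\begin{equation}\label{gam}
\Gamma=u(Z-Z_0)-k(Z-\zeta).
\end{equation}
It vanishes at the three marks. Summing over them with weights $\lambda_i(Z_i-\zeta)$, we get
\[
k\sum\lambda_i(Z_i-\zeta)^2=\sum\lambda_iu_iZ_i^2=\lambda_2u_2(Z_2-Z_1)(Z_2-Z_3).
\]
So $k<0$ for signs $(-,+,-)$ and $k>0$ for signs $(+,-,+)$. Summing with weights $\lambda_i$ now gives $\sum\lambda_iZ_i=\zeta$. Thus $\phi(\zeta)\ge0$ for every alternating triple.

Suppose that the triple is Nash. Then $\Gamma\le0$ at all the marks, and so
\begin{equation}\label{supp}
\phi(z)\le k(z-\zeta)\qquad\mbox{for all } z\in[z_-,z_+].
\end{equation}
Since $\Gamma<0$ at the other marks, no other triple has mean payoff $\zeta$, for its $\lambda$ would average $\Gamma$ to zero. If $k<0$, then (\ref{supp}) shows that $\zeta$ is the greatest point at which $\phi\ge0$, and that $\phi(z_+)\le0$. So the triple is the unique one of greatest mean payoff, and the highest plan is negative. If $k>0$, it is similarly the unique one of least mean payoff, and the lowest plan is positive.

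Conversely, suppose that $\max\phi>0$ and that the highest plan is negative, so that $\phi(z_+)<0$. Let $\zeta$ be the greatest zero of $\phi$, and let $\lambda$ be optimal there. Linear programming duality gives a function of the form (\ref{gam}) which is nonpositive at all the marks and vanishes on the support of $\lambda$. It satisfies (\ref{supp}), and $\phi$ is positive somewhere to the left of $\zeta$, so $k<0$. By general position the support has at most three points, so it is an alternating triple. Our function is the $\Gamma$ of that triple, because the difference is affine and vanishes at three noncollinear points. Hence the triple is Nash, with signs $(-,+,-)$. If the lowest plan is positive, the least zero of $\phi$ yields a Nash $(+,-,+)$ triple in the same way.

This gives the three equilibria of (c). Their mean payoffs are ordered as stated because the zeros of $\phi$ lie strictly between $z_-$ and $z_+$, and $[z_-,z_+]$ lies strictly between the extreme values. When both triples occur, their payoffs lie on opposite sides of the maximum of $\phi$. \hfill$\Box$

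\section{Time Averages}

In this section we assume only that there are no equalizers. For a zero-sum game, one controls solutions by a weighted sum of the $\ln\pi_i$, as in Akin and Losert [3]. Here the weights $d_i$ have both signs, and that argument fails. What replaces it is a second symmetry: while $B$ is antisymmetric, the matrix
\begin{equation}\label{sym}
U_{ij}=Z_j+x_iB_{ij}=\frac{x_iZ_i+x_jZ_j}{x_i+x_j}
\end{equation}
is symmetric. We will evaluate its quadratic form on the accumulated past of the population.

Fix an interior solution and let $m_0=m(\pi(0))$. The letters $c,C$ denote positive constants, which may depend on the solution. Put
\[
M(t)=\int_0^t\pi\,ds=t\bar\pi(t),\qquad L(t)=\int_0^t\bF(\pi)\,ds,\qquad r_i=L-F_i(M).
\]
These functions are Lipschitz. Integrating (\ref{mdot}) gives
\begin{equation}\label{int}
\pi_i(t)=\pi_i(0)e^{-r_i(t)},\qquad m(\pi(t))=m_0e^{-L(t)}.
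\end{equation}
Since $\pi_i$ and $m(\pi)$ are bounded, it follows that
\begin{equation}\label{bounds}
r_i\ge-C,\quad|\pi_ir_i|\le C,\quad|m(\pi)L|\le C,\quad\mbox{and}\quad L\ge-C\ \mbox{ if } m_0\ne0.
\end{equation}
Define
\[
\tau=m(M),\qquad\sigma=\mu(M),\qquad w=\sum d_iZ_iM_i,\qquad D=\sum d_i^2M_ir_i .
\]
Then $|\tau|$ is nondecreasing, $c\le\dot\sigma\le C$, $|w|\le Ct$, and $D\ge-Ct$. The quantity $D/t^2$ measures the failure of the Nash condition.

\begin{lem}\label{gap}
Suppose that $t_n\to\infty$, $\bar\pi(t_n)\to p$ and $D(t_n)/t_n^2\to0$. Then $p$ is a Nash equilibrium, and
\begin{equation}\label{rates}
L(t_n)/t_n\to\bF(p),\qquad r_i(t_n)/t_n\to\bF(p)-F_i(p).
\end{equation}
\end{lem}

{\bfseries Proof:} Let $\ell$ be a limit point of $L(t_n)/t_n$. By (\ref{bounds}) each $\ell-F_i(p)$ is nonnegative, and by hypothesis $\sum d_i^2p_i(\ell-F_i(p))=0$. So $F_i(p)=\ell$ on the support of $p$. Hence $\ell=\bF(p)$ and $p$ is Nash. \hfill$\Box$

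\begin{lem}\label{key}
Let $Q=\sum_{i,j}d_iM_i\,U_{ij}\,d_jM_j$. There is a bounded function $e(t)$ such that
\begin{equation}\label{Q}
Q=\tau w+\sigma L-D,\qquad\dot Q=2(\dot\tau w+\dot\sigma L+e).
\end{equation}
Consequently, for $t>0$,
\begin{align}
\frac{d}{dt}\frac{Q}{\tau^2}&=\frac{2}{\tau^2}\Big[\dot\sigma L+e+\frac{\dot\tau}{\tau}(D-\sigma L)\Big]\qquad\mbox{if } m_0\ne0,\label{Q1}\\
\frac{d}{dt}\frac{Q}{\sigma^2}&=\frac{2}{\sigma^2}\Big[\dot\tau w+e+\frac{\dot\sigma}{\sigma}(D-\tau w)\Big].\label{Q2}
\end{align}
\end{lem}

{\bfseries Proof:} By (\ref{sym}), $\sum_jU_{ij}d_jM_j=w+x_iF_i(M)$. Also $x_id_i=d_i+d_i^2$, and $\sum d_iM_iF_i(M)=0$ by (\ref{anti}). Hence $Q=\tau w+\sum d_i^2M_i(L-r_i)$, which is the first formula. By the symmetry of $U$,
\[
\tfrac12\dot Q=\sum_id_i\pi_i\big(w+x_i(L-r_i)\big)=\dot\tau w+\dot\sigma L+e,
\]
where $e=m(\pi)L-\sum x_id_i\pi_ir_i$ is bounded by (\ref{bounds}). The quotient rule gives (\ref{Q1}) and (\ref{Q2}). \hfill$\Box$
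\vspace{.3cm}

We now prove a sharper form of Theorem \ref{T3}. The rescaling of time in Case (1) is in the spirit of Hofbauer, Sorin and Viossat [9], who relate replicator time averages to best reply dynamics.

\begin{theo}\label{avg}
If $t_n\to\infty$ and $\bar\pi(t_n)\to p$, then $p$ is a Nash equilibrium and (\ref{rates}) holds. If in addition $m(p)=0$, then $\pi(t)\to p$.
\end{theo}

{\bfseries Proof:} Note that $\tau/t=m(\bar\pi)$. We will show that $D/t^2\to0$ when $\liminf|\tau|/t>0$, and that otherwise $\pi(t)$ converges to a Nash equilibrium. With Lemma \ref{gap}, these two facts give all the claims.
\vspace{.2cm}

Case (1), $\liminf|\tau|/t>0$: Then $m_0\ne0$, and for $t\ge1$ we have $|\tau|\ge ct$ and $0<\dot\tau/\tau\le C/t$. In the bracket of (\ref{Q1}), the terms $e$ and $\sigma\dot\tau L/\tau$ are bounded, while $\dot\sigma L$ and $D\dot\tau/\tau$ are bounded below. Since $Q/\tau^2$ is bounded and $\tau^{-2}$ is integrable, we obtain
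\begin{equation}\label{finite}
\int_1^\infty\frac{|L|}{t^2}\,dt<\infty,\qquad\int_1^\infty\frac{|D\dot\tau|}{t^3}\,dt<\infty .
\end{equation}
As $L$ is Lipschitz, the first of these forces $L/t\to0$.

Take any $t_n\to\infty$. After passing to a subsequence, $M(t_ns)/t_n$ converges uniformly for $s\in[0,1]$ to a Lipschitz path $\hat M(s)$, and the derivatives converge weakly. Let $\hat\tau,\hat w,\hat r_i$ be the corresponding limits, and let $\hat Q,\hat D$ be the limits of $Q(t_ns)/t_n^2$ and $D(t_ns)/t_n^2$. Then $\hat r_i=-F_i(\hat M)\ge0$, and $\hat D$ is Lipschitz and nonnegative, with $\hat D(0)=0$.

Passing to the limit in (\ref{Q}), with the second formula in integrated form, gives $\hat D=\hat\tau\hat w-\hat Q$ and $\hat Q'=2\hat\tau'\hat w$. The tails of the second integral in (\ref{finite}) tend to zero. So almost everywhere
\begin{equation}\label{hat}
\hat D'=\hat\tau\hat w'-\hat\tau'\hat w,\qquad\hat D\,\hat\tau'=0 .
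\end{equation}

Let $s\in(0,1)$ be a point where (\ref{hat}) holds and $q=\hat M'(s)\in\Delta$ exists. If $\hat r_i(s)>0$, then (\ref{int}) shows that $\hat M_i$ is constant near $s$, and so $q_i=0$. Therefore, if $q_i>0$, the function $\hat r_i$ has a minimum at $s$, and $F_i(q)=-\hat r_i'(s)=0$. Thus $q$ is an equilibrium with $\bF(q)=0$.

If $\hat D(s)>0$, then also $m(q)=\hat\tau'(s)=0$. By Theorem \ref{curve}(i) the marks of the support of $q$ lie on a line $Z=Z_0+ku$, and by Lemma \ref{line}, $k=0$. So $\hat w'(s)=Z_0m(q)=0$, and hence $\hat D'(s)=0$.

We have shown that $\hat D'=0$ almost everywhere on $\{\hat D>0\}$. Since $\hat D(0)=0$, it follows that $\hat D(1)=0$. As the sequence was arbitrary, $D/t^2\to0$.
\vspace{.2cm}

Case (2), $\tau(t_n)/t_n\to0$ for some $t_n\to\infty$: Let $s_n=\max(|\tau(t_n)|,\sqrt{t_n})$, so that $s_n/t_n\to0$. Integrate (\ref{Q2}) over $[s_n,t_n]$. The function $Q/\sigma^2$ is bounded. Because $|\tau|$ is monotone, the two terms containing $w$ contribute at most
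\[
C\int_{s_n}^{t_n}\Big(\frac{|\dot\tau|}{t}+\frac{|\tau|}{t^2}\Big)dt\ \le\ \frac{2C|\tau(t_n)|}{s_n}\ \le\ 2C .
\]
Using $D\ge-Ct$, we see that $\int_{s_n}^{t_n}|D|\,t^{-3}dt$ is bounded independently of $n$. On the other hand, the integral of $1/t$ over $[\sqrt{s_nt_n},t_n]$ tends to infinity. So we can choose $t_n^*$ in this interval with $D(t_n^*)/(t_n^*)^2\to0$. Moreover $|\tau(t_n^*)|/t_n^*\le\sqrt{s_n/t_n}\to0$. Passing to a subsequence and applying Lemma \ref{gap}, we find that $\bar\pi(t^*_n)$ converges to a Nash equilibrium $p^*$ with $m(p^*)=0$, and that (\ref{rates}) holds along $t_n^*$.

Let $Z=Z_0+ku$ be the line of $p^*$, and let $\J$ consist of the plans whose marks lie on it. All other marks lie above it. Put
\[
\E=\{q\in\Delta_\J:m(q)=0\}.
\]
By Lemma \ref{line} each $q\in\E$ is an equilibrium. Its support contains plans of both signs, so its line is the same line. Hence $q$ is Nash, and $F_i(q)<\bF(q)$ for $i\notin\J$.

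For $i\notin\J$, $r_i(t_n^*)/t_n^*$ has a positive limit. So, for a small fixed $\delta>0$, these $\pi_i$ tend to zero uniformly on $[(1-\delta)t_n^*,t_n^*]$. At some time in this interval, $|m(\pi)|\le|\tau(t_n^*)|/(\delta t_n^*)$, which tends to zero. Thus the omega limit set meets $\E$.

Finally, let $\eta=\sum_{i\notin\J}\pi_i+|k\,m(\pi)|$. By Lemma \ref{line}, $|\dot\pi|\le C\eta$. We claim that $\dot\eta\le-c\eta$ while the solution is in a suitable neighborhood of the compact set $\E$. For the terms $\pi_i$ this follows from $F_i<\bF$ on $\E$. The last term vanishes identically if $km_0=0$. Otherwise $L\ge-C$, so that $-k\mu(p^*)=\bF(p^*)\ge0$ and $k<0$. Then $\bF>0$ on $\E$, and (\ref{mdot}) gives the claim.

Consequently, once the solution is close enough to $\E$, the length of its remaining path is at most a constant times the current value of $\eta$. So it stays in the neighborhood and converges. The limit lies in $\E$, because the omega limit set meets $\E$. \hfill$\Box$

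\section{The Survivors}

We return to general position. The remaining work concerns a Nash equilibrium $p$ supported on a triple $\J=\{1,2,3\}$, with $Z_1<Z_2<Z_3$. Put
\[
a_i=\frac{d_ip_i}{m(p)},\qquad\eta=\sum_{k\notin\J}\pi_k,\qquad E(\pi)=\sum_{i\in\J}a_i\ln\pi_i-\ln m(\pi),
\]
with $E$ defined where $\pi_1,\pi_2,\pi_3$ and $m(\pi)$ are positive. We have $\sum a_i=1$, and $F_i(p)=0$ for $i\in\J$. So (\ref{mdot}) and (\ref{anti}) give
\begin{equation}\label{Edot}
\dot E=\sum_{i\in\J}a_iF_i(\pi)=-\frac1{m(p)}\sum_{k\notin\J}d_k\pi_kF_k(p)=O(\eta).
\end{equation}
Let $\Omega$ be the part of the open triangle $\Delta_\J$ where $m>0$. It is convex and invariant, and $p$ is the only equilibrium in it. We say that an interior solution \emph{leads to} $p$ if $\bar\pi(t)\to p$. Such a solution has $m_0>0$, since $m(p)>0$. By (\ref{rates}) and Proposition \ref{list}, its $\eta$ decays exponentially. So $E$ converges to a finite limit along it.

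\begin{prop}\label{center}
Suppose the signs are $(-,+,-)$. Then $\Omega\setminus\{p\}$ is filled with periodic orbits around $p$. Each of these, and $p$ itself, is Lyapunov stable in $\Delta$. The initial points leading to $p$ form a nonempty open set, and each has $\{p\}$ or one of these orbits as its omega limit set.
\end{prop}

{\bfseries Proof:} Here $a_1,a_3<0$, and
\begin{equation}\label{E3}
E=\ln\frac{\pi_2}{m(\pi)}+|a_1|\ln\frac{\pi_2}{\pi_1}+|a_3|\ln\frac{\pi_2}{\pi_3}.
\end{equation}
In the coordinates $y_i=|d_i|\pi_i/(d_2\pi_2)$ for $i=1,3$, the set $\Omega$ is the triangle $y_1,y_3>0$, $y_1+y_3<1$. There, up to a constant,
\[
E=-\ln(1-y_1-y_3)-|a_1|\ln y_1-|a_3|\ln y_3 .
\]
This is conserved, is strictly convex, and tends to infinity at the boundary. Its minimum is a rest point, and so is $p$. Every other level set is a closed curve without equilibria, that is, a periodic orbit.

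In $\Delta$, if $m(\pi)>0$ and $\eta$ is small, then $\pi_2$ is bounded away from zero. So each term in (\ref{E3}) is bounded below. Hence, for any $E_0$ and all small $\epsilon$, the quantities $\pi_1,\pi_2,\pi_3,m(\pi)$ are bounded away from zero on the region $\mathcal R=\{E\le E_0+1,\ \eta\le\epsilon\}$. It follows that the omega limit set of a solution leading to $p$ lies in a level set of $E$ in $\Omega$. Being invariant, it is the whole level set.

For stability, note that $p$ is the only common zero of the affine functions $F_1-F_2$ and $F_3-F_2$ in the plane of $\Delta_\J$. So these two span the affine functions on that plane which vanish at $p$. For $k\notin\J$, apply this to $F_k-F_2-F_k(p)$. We get constants $c_{ki}$ with $\sum_{i\in\J}c_{ki}=1$ and
\[
F_k-\sum_{i\in\J}c_{ki}F_i=F_k(p)<0\qquad\mbox{on }\Delta_\J .
\]
The function $\pi_k\prod_{i\in\J}\pi_i^{-c_{ki}}$ is comparable to $\pi_k$ on $\mathcal R$, and it grows at the rate $F_k(p)+O(\eta)$. So, for small $\epsilon$, as long as a solution remains in $\mathcal R$ we have
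\[
\eta(t)\le C\eta(0)e^{-ct},\qquad|E(t)-E(0)|\le C\eta(0).
\]
If $E(0)<E_0+\frac12$ and $\eta(0)$ is small enough, the solution therefore never leaves $\mathcal R$. This proves Lyapunov stability. If such a solution is interior, every limit point of its time average is a Nash equilibrium with support $\J$, so it leads to $p$. Conversely, every solution leading to $p$ eventually satisfies these open conditions, with $E_0=\lim E$. \hfill$\Box$

\begin{prop}\label{saddle}
Suppose the signs are $(+,-,+)$. Then every solution leading to $p$ converges to $p$, and the initial points of these solutions form a set of measure zero.
\end{prop}

{\bfseries Proof:} Write $(B_{23},B_{31},B_{12})=\kappa(a_1,a_2,a_3)/m(p)$ with $\kappa\ne0$, and let $\theta_i=\pi_i/p_i$. On $\Delta_\J$ we have $F_1=\kappa a_2a_3(\theta_2-\theta_3)$, and cyclically. In the coordinates $\ln(\theta_1/\theta_2)$, $\ln(\theta_3/\theta_2)$, the linearization at $p$ is
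\[
\kappa\begin{pmatrix}a_1a_3&-a_3(a_1+a_2)\\ a_1(a_2+a_3)&-a_1a_3\end{pmatrix},
\]
with determinant $\kappa^2a_1a_2a_3<0$. So $p$ is a saddle in its triangle. The other eigenvalues are the numbers $F_k(p)<0$ for $k\notin\J$. Hence the stable manifold of $p$ has codimension one and measure zero.

Let $\omega$ be the omega limit set of a solution leading to $p$. It lies in the closure of $\Omega$, a quadrilateral whose corners are the vertices $1,3$ and the pair equilibria $\{1,2\},\{2,3\}$. At any other boundary point exactly one of $\pi_1,\pi_2,\pi_3,m$ vanishes. Since $E$ stays bounded, $\omega$ contains no such point.

For the flow on $\Delta_\J$, each corner is a hyperbolic sink or source. Plans $1$ and $3$ are positive, so the lowest, $1$, is a source and the highest, $3$, is a sink. At a pair, the eigenvalue along the edge is $-\bF$, which by Lemma \ref{line} has the sign of the slope of the pair's line. The other eigenvalue is negative or positive according as the third mark lies above or below that line. The line of $\{1,2\}$ has negative slope and mark $3$ lies above it, so this pair is a sink. The line of $\{2,3\}$ has positive slope and mark $1$ lies below it, so this pair is a source.

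The normalized vector $(\pi_1,\pi_2,\pi_3)/(1-\eta)$ obeys the equations on $\Delta_\J$ up to an error $O(\eta)$. Around a hyperbolic sink or source there are arbitrarily small ellipses transverse to the flow, and at late times our solution can cross each of them in only one direction. So if $\omega$ contained a corner, the solution would converge to that corner, contrary to $\bar\pi\to p$.

Thus $\omega$ is a compact invariant subset of $\Omega$. In the convex set $\Omega$, a periodic orbit or a homoclinic loop would enclose an equilibrium other than the saddle $p$, and so there are none. By the Poincar\'e--Bendixson Theorem, each orbit in $\omega$ tends to $p$ in both time directions, and so it is $p$ itself. \hfill$\Box$
\vspace{.3cm}

{\bfseries Proof of Theorem \ref{T2}:} (a) The set of limit points of $\bar\pi(t)$ is connected. By Theorems \ref{avg} and \ref{T1} it is a finite set of Nash equilibria, so it is a single one, $p$. For $i$ outside the support of $p$, Proposition \ref{list} gives $F_i(p)<\bF(p)$. So $\pi_i$ decays exponentially by (\ref{int}) and (\ref{rates}).

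(b) For a vertex this follows from (a). For a pair it is the last claim of Theorem \ref{avg}. For a triple it is Propositions \ref{center} and \ref{saddle}.

(c) At a Nash equilibrium the eigenvalues $F_i-\bF$ of the absent plans are negative. So a Nash vertex is a sink, and by (\ref{base}) so is the base pair when the lowest plan is positive. With Proposition \ref{center} this gives the claims for $p^{low}$ and $p^{high}$. When $p^{mid}$ is a triple, Proposition \ref{saddle} applies.

Now suppose that the lowest plan is negative. Then $m(p^{low})<0<m(p^{high})$, so solutions leading to these have $m_0<0$ and $m_0>0$ respectively. A solution leading to $p^{mid}$ has $L/t\to\bF(p^{mid})<0$ by (\ref{base}), and so $m_0=0$ by (\ref{bounds}). Since every interior solution leads to one of the three, the converse implications hold too. \hfill$\Box$
\vspace{.3cm}

{\bfseries Remark:} By (\ref{rates}), the time average of the mean payoff $A_{\pi\pi}$ converges to $A_{pp}$, even when the population cycles. So for a list in general position, almost every population earns one of at most two long run payoffs.

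\section{Coexistence and Attractors}

We now allow an arbitrary list. Invariant volumes were used to rule out interior attractors for zero-sum games in [3]. In our case the natural volume is singular along $m=0$, and that set needs separate treatment.
\vspace{.3cm}

{\bfseries Proof of Theorem \ref{T4}:} (a) If all the plans are equalizers, the marks lie on the line $u=0$. Otherwise the first claim follows from Theorem \ref{curve}.

For the examples, note that every $(u,Z)$ with $P<Z<R$ and $|u|$ small is the mark of a plan. Choose $N$ distinct marks, with both signs occurring, on a line of slope $k<0$. By Lemma \ref{line} every $q$ with $m(q)=0$ is an equilibrium with $\bF(q)>0$, and $|\dot\pi|\le C|m(\pi)|$ on $\Delta$. By (\ref{mdot}), $|m(\pi)|$ decays exponentially near these equilibria. So each of them is Lyapunov stable, and some of them are interior.

(b) If all the $d_i$ vanish, the flow is trivial and the claim is clear. So assume that they do not. On the interior use the coordinates $\xi_i=\ln(\pi_i/\pi_N)$ for $i<N$, in which $\dot\xi_i=F_i-F_N$. Since $\partial F_j/\partial\xi_i=\pi_i(B_{ji}d_i-F_j)$ and $B_{ii}=0$, the divergence is
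\[
\sum_{i=1}^{N}\pi_i\,(-F_i-B_{Ni}d_i+F_N)=-\bF ,
\]
where the term $i=N$ is zero and has been included for convenience. So by (\ref{mdot}), the flow multiplies the volume $d\xi$ and the function $m$ by the same factor. Therefore $d\xi/|m|$ is invariant on each of the sets $\{m>0\}$ and $\{m<0\}$. On the hypersurface $\{m=0\}$, where $dm\ne0$, the quotient form $d\xi/dm$ is invariant.

The interior is thus divided into at most three invariant manifolds, each carrying a smooth, positive invariant volume. Each is convex and relatively open, of dimension at least $N-2\ge1$, and so is connected and noncompact.

Suppose that there is an attractor in the interior. If it meets $\{m=0\}$, intersect it with that manifold. If not, intersect it with one of the other two which it meets. Either way we obtain a compact attractor $K$ for the flow on one of the three manifolds. A small compact neighborhood $V$ of $K$ is carried by the flow into arbitrarily small neighborhoods of $K$, while its volume is preserved. So $V\setminus K$ has volume zero, and hence $K$ is the interior of $V$. This makes $K$ open as well as compact, which is impossible.

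(c) Given an attractor, choose a minimal face $\Delta_\J$ which meets it. The intersection is an attractor for the flow on $\Delta_\J$, and it lies in the interior of that face. By (b), $\J$ has at most two elements. In a point or a segment, every nonempty compact invariant set contains an equilibrium.

Finally, for $N\ge3$ consider the lists in general position whose lowest and highest plans are negative and which contain a positive plan. They form a nonempty open set. By Theorem \ref{T1}(c) and Proposition \ref{center}, each has Lyapunov stable periodic orbits. \hfill$\Box$
\vspace{.3cm}

{\bfseries Remark:} The restriction $N\ge3$ in (b) is needed. A negative plan together with a lower positive plan forms a permanent system with an attracting interior equilibrium, as in [2].
\vspace{.3cm}

For lists not in general position, our convergence result concerns only the time averages. This leaves the following open.

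\begin{ques}
For an arbitrary finite list of plans, is every omega limit set a single equilibrium or a single periodic orbit?
\end{ques}

\section*{References}

\begin{itemize}
\item[1.] C. Adami, A. Hintze, (2013) Evolutionary instability of zero-determinant strategies demonstrates that winning is not everything, Nature Communications {\bfseries 4}, 2193.

\item[2.] E. Akin, (2016) The iterated Prisoner's Dilemma: good strategies and their dynamics, in I. Assani (ed.), \emph{Ergodic Theory: Advances in Dynamical Systems}, De Gruyter, Berlin, 77--107. arXiv:1211.0969.

\item[3.] E. Akin, V. Losert, (1984) Evolutionary dynamics of zero-sum games, J. Math. Biology {\bfseries 20}, 231--258.

\item[4.] H. Brandt, K. Sigmund, (2006) The good, the bad and the discriminator: errors in direct and indirect reciprocity, J. Theor. Biology {\bfseries 239}, 183--194.

\item[5.] A. Gaunersdorfer, J. Hofbauer, (1995) Fictitious play, Shapley polygons, and the replicator equation, Games Econ. Behavior {\bfseries 11}, 279--303.

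\item[6.] C. Hilbe, M. Nowak, K. Sigmund, (2013) Evolution of extortion in iterated Prisoner's Dilemma games, PNAS {\bfseries 110}, 6913--6918.

\item[7.] C. Hilbe, M. Nowak, A. Traulsen, (2013) Adaptive dynamics of extortion and compliance, PLoS ONE {\bfseries 8}, e77886.

\item[8.] J. Hofbauer, K. Sigmund, \emph{Evolutionary Games and Population Dynamics}, Cambridge Univ. Press, Cambridge, UK, 1998.

\item[9.] J. Hofbauer, S. Sorin, Y. Viossat, (2009) Time average replicator and best-reply dynamics, Math. Oper. Research {\bfseries 34}, 263--269.

\item[10.] M. Nowak, K. Sigmund, (1989) Game-dynamical aspects of the prisoner's dilemma, Appl. Math. Comput. {\bfseries 30}, 191--213.

\item[11.] ---, (1989) Oscillations in the evolution of reciprocity, J. Theor. Biology {\bfseries 137}, 21--26.

\item[12.] ---, (1992) Tit for tat in heterogeneous populations, Nature {\bfseries 355}, 250--253.

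\item[13.] I. N\'u\~nez Rodr\'iguez, A. G. M. Neves, (2015) Evolution of cooperation in a particular case of the infinitely repeated Prisoner's Dilemma with three strategies, arXiv:1509.01225.

\item[14.] W. Press, F. Dyson, (2012) Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent, PNAS {\bfseries 109}, 10409--10413.

\item[15.] A. Stewart, J. Plotkin, (2013) From extortion to generosity, evolution in the iterated Prisoner's Dilemma, PNAS {\bfseries 110}, 15348--15353.

\item[16.] P. Taylor, L. Jonker, (1978) Evolutionarily stable strategies and game dynamics, Math. Biosciences {\bfseries 40}, 145--156.

\item[17.] J. Wolfe, J. Plotkin, (2026) Multi-agent learning of reactive strategies in iterated games, arXiv:2610.15054.
\end{itemize}

\end{document}
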